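\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HK}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{Gaussian Spectral Algorithms via Taylor Truncation:\\ A Short Proof of the Minimax Rate, with Corrected Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin and Reimherr state that every spectral algorithm with a fixed-bandwidth Gaussian kernel attains the minimax rate $n^{-2m/(2m+d)}$ over Sobolev balls of order $m>d/2$ when $\log(1/\lambda)\asymp n^{2/(2m+d)}$. We show that this statement is false as printed, and we give a short proof of a corrected one. The rate, the confidence factor and the range of $m$ are unchanged, and any positive qualification is allowed, but the regularization must satisfy $\log(1/\lambda)\asymp n^{1/(2m+d)}\log n$. A condition on the design is also needed. A density bounded above and below suffices, and then no assumption on the eigenfunctions is required. The proof truncates the Taylor expansion of the kernel and compares the estimator directly with one weighted polynomial.
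\end{abstract}

\section{Introduction}

Spectral algorithms estimate a regression function $f^*$ by applying a regularized inverse to the sample covariance operator of a reproducing kernel Hilbert space (RKHS). Kernel ridge regression (KRR), gradient flow and principal component regression are the usual examples. With a kernel of finite smoothness, an algorithm of finite qualification saturates: beyond some point it gains nothing from further smoothness of $f^*$. The Gaussian kernel is a natural way around this. Its RKHS contains only analytic functions, however, so the source conditions of the standard theory fail on Sobolev balls.

\subsection{Optimal rates at a fixed bandwidth}

The main result of \citet{LR25}, their Theorem~1, asserts that one fixed Gaussian kernel makes every spectral algorithm minimax optimal for every Sobolev order $m>d/2$, with $\log(1/\lambda)\asymp n^{2/(2m+d)}$.\footnote{We refer throughout to the version of arXiv:2501.10870 with the title given in our bibliography. The same number is also listed as \emph{Misspecified Spectral Algorithms with Fixed-Bandwidth Gaussian Kernels Are Minimax Optimal}, a version we have not seen.} Our aim is a simpler proof of this optimality. We cannot prove the printed statement, because it is false. The optimality does hold for a different $\lambda$, under an explicit condition on the design.

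\paragraph{Contribution 1 (A short proof of the optimal rate)}
Theorem~\ref{thm:main} gives the bound claimed by Lin and Reimherr when $\log(1/\lambda)\asymp n^{1/(2m+d)}\log n$. It covers all Lipschitz domains, all real $m>d/2$ and all filters of positive qualification. Beyond classical analysis, the proof uses two standard concentration inequalities.

\subsection{Why the statement has to change}

The printed order of $\lambda$ is the one suggested by the Fourier transform of the kernel. On a bounded domain it leaves too many degrees of freedom in the fit.

\paragraph{Contribution 2 (Necessity of the corrections)}
Theorem~\ref{thm:lower} shows that the rate is lost when $\log(1/\lambda)$ is of larger or smaller order than ours. With Proposition~\ref{prop:eig}, it gives a counterexample that satisfies all the printed hypotheses: KRR on $[0,1]^3$ with uniform design, Gaussian noise and $f^*=0$. Proposition~\ref{prop:design} shows that the restrictions we add on the design cannot be deleted.

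\medskip
Section~\ref{sec:related} describes earlier work and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:results} states and discusses the results, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:main} proves the rate. The negative results, which that proof does not use, are proved in Appendix~\ref{app:lower}.

\section{Related Work}\label{sec:related}

\subsection{Misspecified learning with Gaussian kernels}
For filters and saturation see \citet{BPR}, and for misspecified rates under polynomial eigenvalue decay see \citet{FS} and \citet{ZLL}. \citet{ES} obtain nearly optimal rates for Gaussian KRR by shrinking the bandwidth. For the periodic Gaussian kernel in the white noise model, \citet{LB} prove rate optimality over Sobolev spaces. On a bounded domain, the KRR case of the statement examined here appears in \citet{LR24}, with the same order of $\lambda$. The closest other result we know is that of \citet{DL}. They obtain the slower rate $n^{-m/(m+2d)}$ for fixed-bandwidth KRR on the cube, with a density bounded above and below.

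\subsection{Polynomial structure of the Gaussian RKHS}
Most of our tools are known. The Taylor basis of the RKHS is described by \citet{SHS}. Our bound on the effective dimension is the low-rank-plus-residual argument of \citet{JAT}, who also prove its sharpness using the eigenvalue asymptotics of \citet{Widom}. On the cube, \citet{DP} use polynomials to bound the quantity $\N_\infty(\lambda)$ defined below by $C(\log(1/\lambda))^{2d}$. They deduce eigenfunction bounds by taking $\lambda$ to be an eigenvalue. We reuse both ideas. Affine comparison of domains is a standard way to prove Nikolskii inequalities \citep{DiP}, and our use of the matrix Chernoff bound follows \citet{CDL}. Approximation from the Gaussian RKHS by a frequency cut-off goes back at least to \citet{SZ}. The step that yields the optimal rate here is to follow this cut-off with a Taylor truncation, so that bias and variance are governed by the same degree.

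\section{Preliminaries}\label{sec:prelim}

\subsection{Setting and assumptions}
Let $\X\subset\R^d$ be the closure of a bounded Lipschitz domain. We observe i.i.d.\ pairs $(x_i,y_i)$, $i\le n$, with $x_i\sim P_X$ and $y_i=f^*(x_i)+\epsilon_i$, where $\Ex[\epsilon_i\mid x_i]=0$. Write $L^2=L^2(P_X)$, and let $\|\cdot\|_\infty$ be the supremum norm on $\X$. The space $H^m$ consists of the restrictions to $\X$ of functions in $H^m(\R^d)$, with the quotient norm. On a Lipschitz domain this is equivalent to the intrinsic norm.

\begin{assumption}[Smoothness]\label{as:smooth}
$\|f^*\|_{H^m}\le R$ for some $m>d/2$ and $R>0$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
$\Ex[|\epsilon_i|^r\mid x_i]\le\frac12 r!\,\sigma^2L^{r-2}$ for all integers $r\ge2$.
\end{assumption}

The minimax rate for the squared $L^2$ error is $n^{-2m/(2m+d)}$ \citep{Stone}. We put $\nu=n^{1/(2m+d)}$, so that this rate equals both $\nu^{-2m}$ and $\nu^d/n$.

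Since the bandwidth is fixed, translating and rescaling $\X$ changes only constants. We therefore take $K(x,x')=e^{-|x-x'|^2/2}$ and assume $[0,a]^d\subset\X\subset\{|x|\le\rho\}$ with $0<a\le1\le\rho$. The RKHS of $K$ on $\X$ is denoted by $\HK$. Constants $c,C>0$ may change from line to line.

\subsection{Spectral algorithms}
Give $\R^n$ the norm $\|z\|_n^2=n^{-1}\sum_iz_i^2$. Let $S:\HK\to\R^n$ be the sampling map $Sf=(f(x_i))_i$. The sample covariance operator $T=S^*S$ has its spectrum in $[0,1]$. For any function $f$ we also write $\|f\|_n^2=n^{-1}\sum_if(x_i)^2$.

\begin{definition}[Spectral algorithm]
Let $\phi_\lambda:[0,1]\to[0,\infty)$ for $0<\lambda\le1$, and put $\psi_\lambda(u)=1-u\phi_\lambda(u)$. This family is a filter of qualification $\tau$ if there are constants $E,F$ such that
\[
u^\beta\phi_\lambda(u)\le E\lambda^{\beta-1}\quad(0\le\beta\le1),\qquad
u^\beta|\psi_\lambda(u)|\le F\lambda^\beta\quad(0\le\beta\le\tau).
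\]
The associated estimator is $\hat f=Ay$, where $A=\phi_\lambda(T)S^*$.
\end{definition}

Let $\theta=\min\{\tau,1/2\}$. For $u\in[0,1]$ and $\lambda\le\lambda'\le1$ we have $(u+\lambda')^{1/2}\le u^\theta+(\lambda')^\theta$, so
\begin{equation}\label{eq:filter}
(u+\lambda)\phi_\lambda(u)\le2E,\qquad (u+\lambda')^{1/2}|\psi_\lambda(u)|\le2F(\lambda')^\theta .
\end{equation}
We use two regularized norms on $\HK$:
\[
\|f\|_\lambda^2=\|f\|_{L^2}^2+\lambda\|f\|_\HK^2,\qquad
\|f\|_{n,\lambda}^2=\|f\|_n^2+\lambda\|f\|_\HK^2=\|(T+\lambda)^{1/2}f\|_\HK^2 .
\]

Let $s_1\ge s_2\ge\cdots$ be the positive eigenvalues of the integral operator of $K$ on $L^2$, with $L^2$-orthonormal eigenfunctions $e_j\in\HK$. Every design in this paper has a nonzero absolutely continuous part. Functions in $\HK$ are analytic, so $\HK\to L^2$ is injective and $(\sqrt{s_j}e_j)_j$ is an orthonormal basis of $\HK$. Define
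\[
\N(\lambda)=\sum_j\frac{s_j}{s_j+\lambda},\qquad
\N_\infty(\lambda)=\sup_{x\in\X}\sum_j\frac{s_j}{s_j+\lambda}e_j(x)^2
=\sup_{0\ne f\in\HK}\frac{\|f\|_\infty^2}{\|f\|_\lambda^2},
\]
where the last equality is Cauchy--Schwarz.

\section{Spectral Algorithms with a Fixed Gaussian Kernel}\label{sec:results}

\subsection{Warm-up: the regularization parameter selects a degree}
Let $w(x)=e^{-|x|^2/2}$ and $b_\alpha(x)=w(x)x^\alpha/\sqrt{\alpha!}$ for multi-indices $\alpha$. Expanding $e^{x\cdot x'}$ gives $K(x,x')=\sum_\alpha b_\alpha(x)b_\alpha(x')$. A power series that vanishes on $\X$ is zero, so the $b_\alpha$ form an orthonormal basis of $\HK$. Put
\[
V_k=\operatorname{span}\{b_\alpha:|\alpha|<k\},\qquad k^d/d!\le\dim V_k\le k^d,
\]
and let $\Pi_k$ be the orthogonal projection of $\HK$ onto $V_k$. Since $j!\ge k!\,(j-k)!$,
\begin{equation}\label{eq:tail}
\sum_{|\alpha|\ge k}b_\alpha(x)^2=e^{-|x|^2}\sum_{j\ge k}\frac{|x|^{2j}}{j!}\le\frac{\rho^{2k}}{k!}\qquad(x\in\X).
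\end{equation}
Let $\ell=\ell(\lambda)$ be the least integer $\ell\ge2\rho^2$ with $\rho^{2\ell}/\ell!\le\lambda$. By Cauchy--Schwarz,
\begin{equation}\label{eq:trunc}
\|f-\Pi_\ell f\|_\infty\le\sqrt\lambda\,\|f\|_\HK\qquad(f\in\HK),
\end{equation}
and by Stirling's formula,
\begin{equation}\label{eq:stirling}
\ell\log\ell\sim\log(1/\lambda)\qquad(\lambda\to0).
\end{equation}
At resolution $\lambda$, then, $\HK$ looks like a space of weighted polynomials of degree $\ell$. One expects squared bias $\ell^{-2m}$ and variance $\ell^d/n$, and these balance at $\ell\asymp\nu$. Set
\[
\kappa_n=\frac{\log(1/\lambda)}{\nu\log n}.
\]
By \eqref{eq:stirling}, if $\kappa_n$ tends to $0$, stays between positive constants, or tends to $\infty$, then so does $\ell/\nu$.

\subsection{Optimal convergence rates}
Assumption~3 of \citet{LR25} is equivalent to requiring one of
\[
\text{(E1)}\quad\N_\infty(\lambda)\le C\N(\lambda)\ \text{ for all }\lambda,\qquad\qquad
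\text{(E2)}\quad\|e_j\|_\infty^2\le Cj^{d-1}\ \text{ for all }j.
\]
We use the following condition instead. Case (a) is the main one. Cases (b) and (c) are included to accommodate (E1) and (E2).

\begin{assumption}[Design]\label{as:design}
$P_X$ has a bounded Lebesgue density, and at least one of the following holds:
\begin{enumerate}
\item[(a)] $P_X(dx)\ge p_0\,dx$ on $\X$ for some $p_0>0$;
\item[(b)] condition \textup{(E1)};
\item[(c)] condition \textup{(E2)}, and $2m+d>d^2$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Non-adaptive rate]\label{thm:main}
Suppose Assumptions~\ref{as:smooth}--\ref{as:design} hold. Take any filter of qualification $\tau>0$, and let
\[
\log(1/\lambda)\asymp n^{\frac1{2m+d}}\log n .
\]
There are $C,\gamma,n_0>0$, independent of $f^*,R,\sigma,L$, with the following property. For $n\ge n_0$ and $e^{-n^\gamma}\le\delta<1$, with probability at least $1-\delta$,
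\[
\|\hat f-f^*\|_{L^2}^2\le C(R+\sigma+L)^2\Big(\log\frac4\delta\Big)^2n^{-\frac{2m}{2m+d}} .
\]
In particular, this holds for each fixed $\delta\in(0,1)$ and all large $n$.
\end{theorem}

The next result shows that this order of $\lambda$ is forced.

\begin{theorem}[Other orders fail]\label{thm:lower}
Let $m>d/2$, $R>0$, $\tau>0$, and suppose $P_X(dx)\ge p_0\,dx$ on $\X$ with $p_0>0$. Let the noise be standard Gaussian and independent of the design. Then
\begin{equation}\label{eq:fail}
n^{\frac{2m}{2m+d}}\|\hat f-f^*\|_{L^2}^2\to\infty\quad\text{in probability}
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(i)] $\kappa_n\to\infty$ and $f^*=0$;
\item[(ii)] $\kappa_n\to0$ and $f^*=f_n^*$, for a suitable sequence with $\|f_n^*\|_{H^m}\le R$.
\end{enumerate}
\end{theorem}

\begin{proposition}[Spectrum]\label{prop:eig}
If $P_X(dx)\ge p_0\,dx$ on $\X$ with $p_0>0$, then $s_j\ge\exp(-Cj^{1/d}\log(2j))$ and $\|e_j\|_\infty\le Cj$. In particular, \textup{(E2)} holds when $d\ge3$.
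\end{proposition}

The printed choice $\log(1/\lambda)\asymp\nu^2$ has $\kappa_n\asymp\nu/\log n\to\infty$, whatever the implied constants. So for uniform design, $f^*=0$ and any $d\ge3$, the hypotheses of Theorem~1 of \citet{LR25} hold and its conclusion fails. Changing $\lambda$ alone does not repair the statement.

\begin{proposition}[The design restrictions cannot be deleted]\label{prop:design}
Let $\tau>0$ and take the noise as in Theorem~\ref{thm:lower}. Both of the following designs satisfy \textup{(E2)}.
\begin{enumerate}
\item[(i)] Let $\X=[0,1]^3$ and $m>3/2$. Let $P_X$ be the average of the uniform distributions on $\X$ and on $[0,1]\times\{0\}^2$. For every sequence $\lambda_n\in(0,1]$, \eqref{eq:fail} holds for some $f_n^*$ with $\|f_n^*\|_{H^m}\le R$.
\item[(ii)] Let $\X=[0,1]^8$ and $m=5$. Let $P_X$ have density $21(x^{(1)})^{20}$, where $x^{(1)}$ is the first coordinate. If $\kappa_n\asymp1$ and $f^*=0$, then $\|\hat f\|_{L^2}\to\infty$ in probability.
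\end{enumerate}
\end{proposition}

\begin{remark}
The definition in \citet{LR25} allows $\tau=0$. This must be excluded, since $\phi_\lambda\equiv1$ is then a filter and $\hat f=S^*y$ is inconsistent. Their proof uses $\tau\ge1/2$. It also uses a bounded density, when it bounds an $L^2(P_X)$ norm by an $L^2(\R^d)$ norm.
\end{remark}

\subsection{Discussion}
The printed proof breaks at its Lemmas~3 and~8, which bound the effective dimension using $s_j\le Ce^{-cj^2}$. Proposition~\ref{prop:eig} rules out this decay for the uniform design in every dimension. Simulations on the scale of those in \citet{LR25} could hardly detect the error. For $d=1$, $m=2$ and $100\le n\le3000$, the ratio $\nu/\log n$ of the two orders stays between $0.54$ and $0.62$. Table~\ref{tab} compares the results.

\begin{table}[ht]
\centering
\caption{Rates for $f^*\in H^m$ with a fixed Gaussian kernel on a bounded domain.}\label{tab}
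\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Source & Rate & $\log(1/\lambda)$ & Algorithm\\\hline
\citet{DL} & $n^{-m/(m+2d)}$ & $n^{2/(m+2d)}$ & KRR\\\hline
\citet{LR25}, as claimed & $n^{-2m/(2m+d)}$ & $n^{2/(2m+d)}$ & spectral\\\hline
Theorem~\ref{thm:main} & $n^{-2m/(2m+d)}$ & $n^{1/(2m+d)}\log n$ & spectral\\\hline
\end{tabular}
\end{table}

The simplification comes from the choice of intermediate function. \citet{LR25} and \citet{DL} compare $\hat f$ with the population version of the algorithm. In the former proof, this calls for $L^2$ and supremum bounds on that function, an infinite-dimensional operator perturbation argument, and moment bounds that mix design, bias and noise. We compare $\hat f$ with an explicit weighted polynomial. The filter is then analyzed with the design held fixed, and a finite matrix inequality converts the empirical norm to the $L^2$ norm. Under Assumption~\ref{as:design}(a), no estimate of $s_j$ or $e_j$ is used.

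The proof also shows why there is no saturation. The qualification enters through one term, $\lambda^\theta k^k$, where $k$ is the degree of the comparison polynomial. By \eqref{eq:stirling}, this term is negligible once $k$ is a small multiple of $\ell$. A small qualification therefore costs only a constant factor.

\section{Conclusion}\label{sec:conclusion}
For design densities bounded above and below, a fixed Gaussian kernel makes every spectral algorithm of positive qualification minimax optimal over Sobolev balls. The right $\lambda$ is the one that selects polynomial degree of order $n^{1/(2m+d)}$. We have not determined the exact range of $(m,d)$ in which (E2) and a bounded density suffice. We also make no claim about the adaptive and transfer theorems of \citet{LR25}, whose upper bounds are derived from their Theorem~1 and need to be revisited.

\appendix

\section{Proof of the Optimal Rate}\label{app:main}

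\subsection{Proof of Theorem~\ref{thm:main}}
We bound the approximation and estimation errors and then combine them. The supporting lemmas follow in Section~\ref{app:lemmas}.

\begin{theorem}[Approximation error]\label{thm:approx}
Suppose Assumption~\ref{as:smooth} holds and $P_X$ has a bounded density. For each $k\ge1$ there is $f_k\in V_k$ with
\[
\|f^*-f_k\|_{L^2}\le CRk^{-m},\qquad\|f^*-f_k\|_\infty\le CR,\qquad\|f_k\|_\HK\le CRk^k .
\]
\end{theorem}

\begin{proof}
Extend $f^*$ to $\R^d$ and multiply by a smooth compactly supported function equal to $1/w$ on $\X$. This gives $g$ with $f^*=wg$ on $\X$ and $\|g\|_{H^m(\R^d)}\le CR$. Write $g(x)=\int e^{i\omega\cdot x}G(\omega)\,d\omega$. As $m>d/2$, Cauchy--Schwarz gives $\int|G|\le CR$.

Let $g_\Omega$ be the same integral over $|\omega|\le\Omega:=k/(e^2\rho)$. Then $|g-g_\Omega|\le CR$ everywhere, and $\|g-g_\Omega\|_{L^2(\R^d)}\le CRk^{-m}$ by Plancherel. Let $\pi$ be the Taylor polynomial of $g_\Omega$ at $0$ of degree $k-1$. The corresponding remainder of $e^{it}$ is at most $|t|^k/k!$, so
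\[
\|g_\Omega-\pi\|_\infty\le CR\,\frac{(\Omega\rho)^k}{k!}\le CRe^{-k}.
\]
Hence $f_k=w\pi$ satisfies the first two bounds. Finally, $|\partial^\alpha g_\Omega(0)|\le CR\,\Omega^{|\alpha|}\le CRk^k$ for $|\alpha|<k$, and $\sum_\alpha1/\alpha!=e^d$. Therefore
\[
\|f_k\|_\HK^2=\sum_{|\alpha|<k}\frac{|\partial^\alpha g_\Omega(0)|^2}{\alpha!}\le CR^2k^{2k}.\qedhere
\]
\end{proof}

\begin{theorem}[Estimation error]\label{thm:est}
Suppose Assumption~\ref{as:noise} holds, and let $f\in\HK$ and $t\ge1$. Conditionally on the design, with probability at least $1-2e^{-t}$,
\[
\|\hat f-f\|_{n,\lambda}\le2E\|f^*-f\|_n+2F\lambda^\theta\|f\|_\HK+6E(\sigma+L)\,t\sqrt{\ell^d/n}.
\]
\end{theorem}

\begin{proof}
Put $B=(T+\lambda)^{1/2}A$ and $z=(f^*(x_i)-f(x_i))_i$. Since $y=Sf+z+\epsilon$ and $AS=I-\psi_\lambda(T)$,
\[
(T+\lambda)^{1/2}(\hat f-f)=Bz-(T+\lambda)^{1/2}\psi_\lambda(T)f+B\epsilon .
\]
By \eqref{eq:filter}, the middle term has norm at most $2F\lambda^\theta\|f\|_\HK$, and
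\[
BB^*=(T+\lambda)\phi_\lambda(T)^2T\preceq4E^2\,T(T+\lambda)^{-1}.
\]
Thus $\|Bz\|_\HK\le2E\|z\|_n$, and $\tr BB^*\le8E^2\ell^d$ by Lemma~\ref{lem:dim}.

Write $B\epsilon=\sum_i\epsilon_iB_i$, where $B_i$ is the image of the $i$th coordinate vector. The coordinate vectors are orthogonal and have norm $n^{-1/2}$, so
\[
\sum_i\|B_i\|_\HK^2=n^{-1}\tr BB^*\le\eta^2:=8E^2\ell^d/n .
\]
Given the design, it follows that $\sum_i\Ex\|\epsilon_iB_i\|_\HK^r\le\frac12r!(\sigma\eta)^2(L\eta)^{r-2}$ for $r\ge2$. Lemma~\ref{lem:conc}(ii) now gives $\|B\epsilon\|_\HK\le2(\sigma+L)\eta t$ with the stated probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t=\log(4/\delta)$ and $k=\lfloor\theta\ell/4\rfloor$, so that $k\asymp\ell\asymp\nu$. By \eqref{eq:stirling}, for large $\ell$,
\begin{equation}\label{eq:small}
\lambda^\theta k^{3k}\le\ell^{-\theta\ell/5}.
\end{equation}
Take $f_k$ from Theorem~\ref{thm:approx}. We intersect three events.

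First, $\N_\infty(\lambda)\le C\nu^q$ for some $q<2m+d$, by Lemma~\ref{lem:sup}. Fix $0<\gamma<1-q/(2m+d)$. By Lemma~\ref{lem:norm}, for large $n$ we have $\|\cdot\|_{L^2}\le5\|\cdot\|_{n,\lambda}$ on $\HK$, except with probability at most $e^{-n^\gamma}/4\le\delta/4$.

Second, the variables $Z_i=(f^*-f_k)(x_i)^2/(CR)^2$ lie in $[0,1]$, where $e^z\le1+2z$. So $\Ex\exp(\sum_iZ_i)\le\exp(2n\Ex Z_1)$. By Markov's inequality, except with probability at most $e^{-t}=\delta/4$,
\[
\|f^*-f_k\|_n^2\le CR^2(k^{-2m}+t/n).
\]

Third, the bound of Theorem~\ref{thm:est} holds with $f=f_k$, except with probability at most $\delta/2$.

On the intersection,
\begin{align*}
\|\hat f-f^*\|_{L^2}&\le\|f_k-f^*\|_{L^2}+5\|\hat f-f_k\|_{n,\lambda}\\
&\le C\Big(Rk^{-m}+R\sqrt{t/n}+R\lambda^\theta k^k+(\sigma+L)\,t\sqrt{\ell^d/n}\Big).
\end{align*}
By \eqref{eq:small} and $n=\nu^{2m+d}$, this is at most $C(R+\sigma+L)\,t\,\nu^{-m}$.
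\end{proof}

\subsection{Supporting Lemmas}\label{app:lemmas}

\begin{lemma}[Effective dimension]\label{lem:dim}
Both $\tr T(T+\lambda)^{-1}$ and $\N(\lambda)$ are at most $\ell^d+1$.
\end{lemma}

\begin{proof}
The operator $T(T+\lambda)^{-1}$ is bounded above by $I$ and by $T/\lambda$. Its trace in the basis $(b_\alpha)$ is therefore at most $\dim V_\ell+\lambda^{-1}\sum_{|\alpha|\ge\ell}\|b_\alpha\|_n^2$. Apply \eqref{eq:tail}. The same argument with $P_X$ in place of the empirical measure bounds $\N(\lambda)$.
\end{proof}

\begin{lemma}[Supremum bound]\label{lem:sup}
We have $\N_\infty(\lambda)\le C\ell^q$, with $q=2d$, $d$, $d^2$ under conditions \textup{(a)}, \textup{(b)}, \textup{(c)} of Assumption~\ref{as:design}, respectively. No upper bound on the density is needed.
\end{lemma}

\begin{proof}
(a) The orthonormal Legendre polynomial of degree $j$ on $[0,1]$ is bounded by $\sqrt{2j+1}$, and $\sum_{j<k}(2j+1)=k^2$. Take tensor products, apply Cauchy--Schwarz, and change variables affinely. For every parallelepiped $\Delta$ and every polynomial $\pi$ of degree less than $k$, this gives
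\begin{equation}\label{eq:legendre}
\sup_\Delta\pi^2\le\frac{k^{2d}}{|\Delta|}\int_\Delta\pi^2\,dx .
\end{equation}
A Lipschitz domain satisfies a uniform cone condition, so every point of $\X$ lies in a parallelepiped $\Delta\subset\X$ of one fixed volume. Since $w\asymp1$ on $\X$, we obtain, with $q=2d$,
\begin{equation}\label{eq:nik}
\|v\|_\infty\le Ck^{q/2}\|v\|_{L^2}\qquad(k\ge1,\ v\in V_k).
\end{equation}
Apply this to $\Pi_\ell f$ and use \eqref{eq:trunc} twice:
\begin{equation}\label{eq:sup}
\|f\|_\infty\le C\ell^{q/2}\big(\|f\|_{L^2}+\sqrt\lambda\|f\|_\HK\big)+\sqrt\lambda\|f\|_\HK\le C\ell^{q/2}\|f\|_\lambda .
\end{equation}

(b) This follows from Lemma~\ref{lem:dim}.

(c) If $r\ge\ell$ and $j>r^d$, then \eqref{eq:tail} and the min-max principle give $s_j\le\rho^{2r}/r!\le2^{\ell-r}\lambda$. Grouping the indices $r^d<j\le(r+1)^d$,
\[
\N_\infty(\lambda)\le C\sum_jj^{d-1}\min\{1,s_j/\lambda\}\le C\ell^{d^2}+C\sum_{r\ge\ell}(r+1)^{d^2}2^{\ell-r}\le C\ell^{d^2}.\qedhere
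\]
\end{proof}

\begin{lemma}[Norm comparison]\label{lem:norm}
With probability at least $1-2\ell^d\exp\big(-\frac{n}{10(1+\N_\infty(\lambda))}\big)$,
\[
\tfrac15\|f\|_\lambda\le\|f\|_{n,\lambda}\le5\|f\|_\lambda\qquad\text{for all }f\in\HK .
\]
\end{lemma}

\begin{proof}
On $V_\ell$, the forms $Q_i(v)=v(x_i)^2+\lambda\|v\|_\HK^2$ have mean $\|v\|_\lambda^2$ and are at most $(1+\N_\infty(\lambda))\|v\|_\lambda^2$. By Lemma~\ref{lem:conc}(i), the two norms agree on $V_\ell$ up to a factor $\sqrt2$, with the stated probability. By \eqref{eq:trunc}, either norm of $f-\Pi_\ell f$ is at most $\sqrt{2\lambda}\|f\|_\HK$, hence at most $\sqrt2$ times either norm of $f$. Therefore
\[
\|f\|_\lambda\le\sqrt2\,\|\Pi_\ell f\|_{n,\lambda}+\sqrt2\,\|f\|_{n,\lambda}\le(2+2\sqrt2)\|f\|_{n,\lambda},
\]
and the same holds with the norms exchanged.
\end{proof}

The last lemma records the two results we quote. Part (i) is the matrix Chernoff bound \citep[Theorem~1.1]{Tropp} at relative deviation $1/2$. Part (ii) is Bernstein's inequality in Hilbert space (\citealp{PS}; \citealp[Theorem~3.3.4]{Yur}).

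\begin{lemma}[Concentration]\label{lem:conc}
\textup{(i)} Let $Q_1,\dots,Q_n$ be i.i.d.\ nonnegative quadratic forms on a space of dimension $D$. Suppose their mean $Q$ is positive definite and $Q_i\le MQ$ almost surely. Then $\frac12Q\le\frac1n\sum_iQ_i\le\frac32Q$ with probability at least $1-2De^{-n/(10M)}$.

\textup{(ii)} Let $\xi_1,\dots,\xi_n$ be independent centered random vectors in a separable Hilbert space. Suppose $\sum_i\Ex\|\xi_i\|^r\le\frac12r!\,U^2M^{r-2}$ for all integers $r\ge2$. Then, for $t>0$, $\|\sum_i\xi_i\|\le U\sqrt{2t}+2Mt$ with probability at least $1-2e^{-t}$.
\end{lemma}

\section{Proofs of the Negative Results}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:eig}}
The proof of Lemma~\ref{lem:sup}(a) gives \eqref{eq:nik} with $q=2d$, so the proposition is a case of the following lemma.

\begin{lemma}\label{lem:inverse}
Suppose \eqref{eq:nik} holds for some $q>0$. Then, for all large $k$,
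\begin{equation}\label{eq:inverse}
\|v\|_\HK\le k^{3k}\|v\|_{L^2}\qquad(v\in V_k).
\end{equation}
Moreover, $s_j\ge\exp(-Cj^{1/d}\log(2j))$ and $\|e_j\|_\infty^2\le Cj^{q/d}$.
\end{lemma}

\begin{proof}
Write $v=w\pi$. Markov's polynomial inequality says that differentiation multiplies the supremum on $[0,a]$ of a polynomial of degree less than $k$ by at most $2k^2/a$. So $|\partial^\alpha\pi(0)|\le C(2k^2/a)^k\|v\|_\infty$ for $|\alpha|<k$. Since $\|v\|_\HK^2=\sum_\alpha|\partial^\alpha\pi(0)|^2/\alpha!$, this and \eqref{eq:nik} give \eqref{eq:inverse}.

For the remaining claims we may take $j$ large. Let $k=\lceil(d!\,j)^{1/d}\rceil$, so that $\dim V_k\ge j$. The min-max principle and \eqref{eq:inverse} give $s_j\ge k^{-6k}$. Hence $\ell(s_j)\le Ck$ by \eqref{eq:stirling}. As $\|e_j\|_{s_j}^2=2$, inequality \eqref{eq:sup} with $\lambda=s_j$ gives $\|e_j\|_\infty^2\le Ck^q$.
\end{proof}

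\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of (i)]
We show that the algorithm nearly reproduces $V_k$ for some $k\gg\nu$, and hence retains the noise in $\dim V_k$ directions.

Fix $\beta$ with $1/(2m+d)<\beta<1/(2d)$. Put
\[
\lambda'=\max\{\lambda,e^{-n^\beta}\},\qquad\ell'=\ell(\lambda'),\qquad k=\lfloor\theta\ell'/4\rfloor .
\]
By \eqref{eq:stirling}, $k/\nu\to\infty$ and $\ell'\le n^\beta$ for large $n$. By \eqref{eq:small} at $\lambda'$, we have $(\lambda')^\theta k^{3k}\to0$. Lemma~\ref{lem:sup} gives $\N_\infty(\lambda')\le Cn^{2d\beta}$, so the event of Lemma~\ref{lem:norm} at $\lambda'$ has probability tending to one.

On this event, for large $n$ and all $v\in V_k$, \eqref{eq:filter} and \eqref{eq:inverse} give
\[
\|v-ASv\|_{L^2}\le5\|\psi_\lambda(T)v\|_{n,\lambda'}\le10F(\lambda')^\theta k^{3k}\|v\|_{L^2}\le\tfrac12\|v\|_{L^2}.
\]
Since $\sqrt{\lambda'}\,k^{3k}\le1$, we also have $\|Sv\|_n\le5\|v\|_{\lambda'}\le10\|v\|_{L^2}$. Thus $S$ is injective on $V_k$, and $\|Az\|_{L^2}\ge\|z\|_n/20$ for $z\in SV_k$. So $A:\R^n\to L^2$ has at least $D=\dim V_k$ singular values of size at least $1/20$.

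Given the design, the coordinates of $\epsilon$ in an orthonormal basis of right singular vectors are independent $N(0,1/n)$. Hence $\|\hat f\|_{L^2}^2=\|A\epsilon\|_{L^2}^2$ is at least a $\chi^2_D$ variable divided by $400n$. Now $\chi^2_D/D\to1$ in probability, and $\nu^{2m}D/n\ge(k/\nu)^d/d!\to\infty$.
\end{proof}

\begin{proof}[Proof of (ii)]
Put $k=\ell(\lambda/n)$. The filter condition with $\beta=1/2$ gives $\|\hat f\|_\HK\le E\lambda^{-1/2}\|y\|_n$. By \eqref{eq:trunc} at $\lambda/n$, uniformly over the Sobolev ball,
\[
\|\hat f-\Pi_k\hat f\|_\infty\le En^{-1/2}\|y\|_n=O_{\mathbb P}(n^{-1/2}).
\]
It remains to find $f^*$ far from $V_k$. For later use, we assume only that $P_X\ge c\mu$, where $\mu$ is $s$-dimensional Lebesgue measure on $J=[0,a]^s\times\{0\}^{d-s}$ and $1\le s\le d$.

Divide $J$ into $(2k)^s$ cubes of side $r=a/(2k)$, with centers $z_i$. Fix a smooth $\zeta$ on $\R^d$, supported in $\{|x|<1/2\}$, with $\zeta(0)=1$. For a coefficient vector $u$, let $h_u=\sum_iu_i\zeta((\cdot-z_i)/r)$. The supports are disjoint, so
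\[
\|h_u\|_{L^2(\mu)}=c\,r^{s/2}|u|,\qquad\|h_u\|_{H^m(\R^d)}\le Cr^{d/2-m}|u|.
\]
The second bound follows by scaling for integer orders, and by interpolation for the others.

The restrictions of $V_k$ to $J$ form a space of dimension at most $k^s$. Hence some $h_u\ne0$ is orthogonal to $V_k$ in $L^2(\mu)$. Scale it to have norm $R$ in $H^m(\R^d)$, and let $f_n^*$ be its restriction to $\X$. Then
\begin{equation}\label{eq:bias}
\|\hat f-f_n^*\|_{L^2}\ge cR\,k^{-m+(d-s)/2}-O_{\mathbb P}(n^{-1/2}).
\end{equation}
Take $s=d$. As $\kappa_n\to0$, we have $k=o(\nu)$. Since $n^{-1/2}=o(\nu^{-m})$, \eqref{eq:fail} follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:design}}

\begin{proof}[Proof of (i)]
Condition (E2) holds by Proposition~\ref{prop:eig}. Along those $n$ with $\kappa_n\ge\log n$, use Theorem~\ref{thm:lower}(i). Along the others, $\ell(\lambda/n)\le C\nu\log n$. Then \eqref{eq:bias} with $s=1$ gives an error of order at least $(\nu\log n)^{1-m}\gg\nu^{-m}$.
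\end{proof}

\begin{proof}[Proof of (ii)]
Let $\pi$ have degree less than $k$. By the one-dimensional case of \eqref{eq:legendre}, the slab $\{x^{(1)}\le1/(2k^2)\}$ carries at most half of $\int_\X\pi^2dx$. Off this slab the density is at least $ck^{-40}$. Together with \eqref{eq:legendre} on $\X$, this gives \eqref{eq:nik} with $q=16+40=56$. Lemma~\ref{lem:inverse} yields $\|e_j\|_\infty^2\le Cj^7$, which is (E2).

Here $\ell\asymp n^{1/18}$. Let $\X'=\{x\in\X:x^{(1)}\ge1/2\}$. By \eqref{eq:legendre}, the forms $\mathbf 1_{\X'}(x_i)v(x_i)^2$ on $V_\ell$ are at most $C\ell^{16}$ times their mean. So by Lemma~\ref{lem:conc}(i), with probability tending to one, $\sup_{\X'}|v|\le C\ell^8\|v\|_n$ for all $v\in V_\ell$. By the extremal property of Chebyshev polynomials, a polynomial of degree less than $\ell$ that is bounded by $1$ on $[1/2,1]$ is bounded by $6^\ell$ on $[0,1]$. With \eqref{eq:trunc}, we obtain for large $n$
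\[
\|f\|_\infty\le7^\ell\|f\|_{n,\lambda}\qquad(f\in\HK).
\]
Also, all $x_i^{(1)}$ exceed $n^{-1/20}$, except with probability at most $n\cdot n^{-21/20}$.

On these events take $k=\lfloor\theta\ell/4\rfloor$ and $v(x)=w(x)(1-x^{(1)})^{k-1}$. Then $\|Sv\|_n\le\exp(-cn^{1/180})$. Since $\|v\|_\infty=1$, \eqref{eq:nik} gives $\|v\|_{L^2}\ge ck^{-28}$. By \eqref{eq:filter}, \eqref{eq:inverse} and \eqref{eq:small},
\[
\|v-ASv\|_\infty\le7^\ell\cdot2F\lambda^\theta k^{3k}=o(k^{-28}).
\]
So $\|ASv\|_{L^2}\ge ck^{-28}$, and the largest singular value of $A:\R^n\to L^2$ exceeds $n$ for large $n$. As in the proof of Theorem~\ref{thm:lower}(i), $\|\hat f\|_{L^2}^2$ is then at least $n$ times a $\chi^2_1$ variable.
\end{proof}

\end{document}
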